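# Higher-order spacing ratios detect the bandwidth of Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tails of the $k$-th order spacing ratio distribution are determined for real, complex and quaternion Gaussian band matrices. The dimension $N\ge 2k+1$ is fixed, and the band is non-periodic with half-width $W$. The universal exponent $\beta'=\beta k(k+1)/2+k-1$ is shown to hold if and only if $k\le W$. Beyond this order the exponent grows linearly in $k$. For $k\ge W$ the power law carries a power of a logarithm, which is found exactly. The exponent is also obtained for every staircase pattern of zeros.

## I. INTRODUCTION

Level repulsion is the basic signature of random matrix behaviour in a spectrum $E_1\le\dots\le E_N$. Its strength is set by the Dyson index $\beta=1,2,4$, for Hermitian matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively. It is often measured through ratios of spacings, which require no unfolding [1,2]. The non-overlapping ratio of order $k$ is
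$$
r_i^{(k)}=\frac{E_{i+2k}-E_{i+k}}{E_{i+k}-E_i},\qquad 1\le i\le N-2k. \tag{1}
$$
Numerical work [3] showed that its density $P(r)$ is close to that of the nearest-neighbour ratio at the index
$$
\beta'=\frac{k(k+1)}2\,\beta+k-1. \tag{2}
$$
Rao [4] derived this index for higher-order spacings from a Wigner-like surmise. For the Gaussian ensembles with $N=2k+1$, Bhosale [5] showed that $P(r)$ behaves as $r^{\beta'}$ at zero and as $r^{-2-\beta'}$ at infinity.

These derivations start from the joint eigenvalue density of a full matrix. Most entries of a physical Hamiltonian vanish, and no such formula is then available. This raises a question: which matrix entries are needed for Eq. (2), and what replaces it when they are absent?

Band matrices [6] are the standard setting for this question. Their small nearest-neighbour spacings were studied by Molinari and Sokolov [7] and by Grammaticos, Ramani and Caurier [8], who found logarithmic corrections to linear repulsion in the tridiagonal case. The case $k=1$ below is the counterpart of that effect for ratios, and our main concern is $k\ge2$. For clusters of several levels, upper bounds that capture repulsion are known for full Wigner matrices [9]. The Minami-type bounds for band models [10,11] have the exponent of independent levels. To our knowledge, the true exponents for clusters of three or more levels of a band matrix have not been determined.

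Let $\mathcal B_N$ be the space of $N\times N$ Hermitian matrices over $\mathbb F$ with $H_{jl}=0$ for $|j-l|>W$. A *Gaussian ensemble* on a space of matrices means any centred Gaussian law having a density on that space. Independent entries with arbitrary positive variances are an example. Kramers doublets are counted once, and $x_+=\max(x,0)$.

**Theorem 1.** *Fix $\beta\in\{1,2,4\}$, $k\ge1$, $N\ge2k+1$, $1\le W\le N-1$ and $1\le i\le N-2k$. For a Gaussian ensemble on $\mathcal B_N$ there are constants $C_0,C_\infty>0$ such that the density of $r_i^{(k)}$ satisfies*
$$
\begin{aligned}
P(r)&\sim C_0\,r^{\beta_W}\log^{\mu}(1/r) &&\text{for } r\to0,\\
P(r)&\sim C_\infty\,r^{-2-\beta_W}\log^{\mu}r &&\text{for } r\to\infty,
\end{aligned}\tag{3}
$$
*where*
$$
\beta_W=k-1+\beta\sum_{j=1}^k\min(j,W),\qquad
\mu=(N-k-1)\min\{W,(k+1-W)_+\}. \tag{4}
$$

For $k<W$ the tails have the same form as for a full matrix. At $k=W$ a logarithm appears. For $k>W$ the exponent falls below $\beta'$ by $\beta(k-W)(k-W+1)/2$. For example, take $\beta=1$, $k=2$ and $N=5$, where Ref. [5] gives $r^4$. The half-widths $W=3,2,1$ give $r^4$, $r^4\log^2(1/r)$ and $r^3\log^2(1/r)$ respectively.

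The exponent can be found for more general patterns. Let $\ell_1,\dots,\ell_N\ge0$ be integers such that $j+\ell_j$ is nondecreasing and $\ell_N=0$. The *staircase space* $\mathcal S$ consists of the Hermitian matrices with $H_{jl}=0$ for $l>j+\ell_j$. Band, block-tridiagonal and block-diagonal matrices are examples. Write $\ell_{(1)}\le\dots\le\ell_{(N)}$ for the $\ell_j$ in increasing order.

**Theorem 2.** *Fix $\beta,k,N,i$ as in Theorem 1, and a Gaussian ensemble on $\mathcal S$. Then both limits in Eq. (3) hold, each with some nonnegative integer power of the logarithm, when $\beta_W$ is replaced by*
$$
\beta_{\mathcal S}=k-1+\beta\big(\ell_{(1)}+\dots+\ell_{(k+1)}\big). \tag{5}
$$
*Moreover $\beta_{\mathcal S}\le\beta'$, with equality if and only if the pattern contains every entry within distance $k$ of the diagonal.*

In Sec. II we treat staircase patterns as $r\to0$. In Sec. III we find the power of the logarithm for bands, using an exact Jacobian for the insertion of one eigenvalue. Sec. IV covers $r\to\infty$. In Sec. V the exponents are compared with those of uncorrelated and short-range spectra, and Sec. VI concludes.

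## II. RESULTS: STAIRCASE CASE

Throughout, $m=k+1$, $\epsilon>0$ is small and $L=\log(1/\epsilon)$. Positive constants $c,C$ may change from line to line and depend only on the fixed data of the theorems. Matrix norms are operator norms.

Singular values and dimensions of subspaces of $\mathbb F^n$ are taken over $\mathbb F$. When a matrix is viewed as a real linear map, each singular value is repeated $\beta$ times. Almost every matrix in $\mathcal S$ has simple spectrum, because some diagonal matrix does.

### A. Reduction to a volume

Let $F(r)$ be the probability that $r_i^{(k)}\le r$. This event is a cone in $\mathcal S$. Its Gaussian measure is therefore the fraction of a fixed ellipsoid that it occupies. Up to constant factors, it is also the volume of the part of the cone in any fixed ball about zero.

The cone depends semialgebraically on $r$. By the theorem of Comte, Lion and Rolin [12], the volumes of a bounded semialgebraic family are given by a polynomial in globally subanalytic functions of the parameter and their logarithms. In one variable, such functions have convergent Puiseux expansions at $0^+$ [13]. Thus, for small $r$, $F(r)$ is a polynomial in $\log r$ whose coefficients are convergent Puiseux series, and it may be differentiated term by term.

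We show below that $F(r)>0$. It follows that, for some rational $a$ and integer $b\ge0$,
$$
F(r)\sim Cr^a\log^b(1/r),\qquad\text{and}\qquad P(r)\sim aCr^{a-1}\log^b(1/r)\ \text{ if }a>0. \tag{6}
$$
It is therefore enough to find bounds on $F$ that identify $a$ and $b$.

Let $\Omega(\epsilon)$ be the set of $H\in\mathcal S$ with $\|H\|\le1$ and at least $m$ eigenvalues in $[-\epsilon,\epsilon]$, and let $V(\epsilon)$ be its volume. If $\|H\|\le1/3$ and $r_i^{(k)}\le\epsilon$, then $E_{i+2k}-E_{i+k}\le\epsilon$. Hence $H-x\in\Omega(\epsilon)$ for some $x\in\epsilon\mathbb Z\cap[-1,1]$, and
$$
F(\epsilon)\le C\epsilon^{-1}V(\epsilon). \tag{7}
$$

### B. Upper bound

For $d\ge0$ put $I_d=\{j:\ell_j\ge d\}$ and $c_d=N-|I_d|$, and consider the square submatrix
$$
X_d=(H_{j,l+d})_{j,l\in I_d}.
$$
Its diagonal consists of the free entries on the $d$-th diagonal of $H$. Let $D_d$ be the product of its singular values, with $D_d=1$ if $I_d$ is empty. For full matrices these are the corner minors familiar from the Toda flow [14]. Put $w_0=1$ and $w_d=\beta$ for $d\ge1$. Let $q$ be the number of free entries on or above the diagonal.

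**Lemma 1.** *For $0<\Theta\le1$,*
$$
\operatorname{vol}\Big\{H\in\mathcal S:\|H\|\le1,\ \prod_dD_d^{w_d}\le\Theta\Big\}\le C\,\Theta\log^q(e/\Theta). \tag{8}
$$

*Proof.* Apply Gaussian elimination to $X_d$ without exchanging rows. The pivot at $j\in I_d$ has the form $H_{j,j+d}-f_{j,d}$. Here $f_{j,d}$ depends only on entries $H_{ab}$ with $a+b<2j+d$, a condition unaffected by Hermitian symmetry. By induction on this index sum, all pivots are defined and nonzero almost everywhere. The product of their moduli is $D_d$.

For $0\le s<1$, integrate $\prod_dD_d^{-sw_d}$ over the box in which every free entry has modulus at most one. Take the entries in decreasing order of index sum. When its turn comes, each entry occurs only in its own pivot. It ranges over a ball of real dimension $w_d$, so its integral is at most $C/(1-s)$, whatever the value of $f_{j,d}$.

By Markov's inequality the volume in Eq. (8) is at most $C\Theta^s(1-s)^{-q}$. Choose $1-s=1/\log(e/\Theta)$. ∎

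Now let $H\in\Omega(\epsilon)$. There is an $m$-dimensional subspace on which $|Hv|\le\epsilon|v|$. The columns of $X_d$ correspond to a coordinate subspace of codimension $c_d$. Intersecting the two subspaces shows that $X_d$ has at least $(m-c_d)_+$ singular values not exceeding $\epsilon$. The others are at most one, so
$$
D_d\le\epsilon^{(m-c_d)_+}. \tag{9}
$$
The number of $a\le m$ with $\ell_{(a)}\ge d$ is $(m-c_d)_+$. Therefore
$$
\gamma:=\sum_{d\ge0}w_d(m-c_d)_+=m+\beta\sum_{a=1}^m\ell_{(a)}=\beta_{\mathcal S}+2. \tag{10}
$$
Eqs. (7)–(9) give $F(\epsilon)\le C\epsilon^{\gamma-1}L^q$.

### C. Lower bound

We use Cholesky coordinates, as is done for Wishart laws on decomposable graphs [15]. Write
$$
H=R\operatorname{diag}(t_1,\dots,t_N)R^*,
$$
where $R$ is unit lower triangular and $R_{lj}=0$ for $l>j+\ell_j$. Then $H\in\mathcal S$, because $j+\ell_j$ is nondecreasing. Up to terms from earlier columns, $H_{jj}=t_j$ and $H_{lj}=R_{lj}t_j$. The map is thus injective when all $t_j\ne0$, and its Jacobian is $\prod_j|t_j|^{\beta\ell_j}$.

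Take $\|R-1\|\le1/2$. For $m$ indices with the smallest $\ell_j$, take $0<t_j<\epsilon/3$. For the other indices take $4\le|t_j|\le5$, with exactly $i+k-1$ negative signs. The resulting matrices form a bounded set of volume at least $c\epsilon^\gamma$.

By the min-max principle, the ordered eigenvalues of $H$ are the ordered $t_j$ multiplied by factors in $[1/4,9/4]$. Thus $E_{i+k},\dots,E_{i+2k}\in(0,\epsilon)$ and $E_i\le-1$, so that $r_i^{(k)}\le\epsilon$. The translates of this set by $x\in\epsilon\mathbb Z\cap[0,1]$ times the identity are disjoint and have the same ratios. Hence
$$
c\epsilon^{\gamma-1}\le F(\epsilon)\le C\epsilon^{\gamma-1}L^q. \tag{11}
$$
This gives $a=\gamma-1$ in Eq. (6), and so the exponent (5).

Finally, $c_d\ge d$ for $d\le N$, with equality exactly when the $d$-th diagonal is complete. By Eq. (10), $\beta_{\mathcal S}\le\beta'$, with equality exactly when $c_d=d$ for $1\le d\le k$. This proves Theorem 2 for $r\to0$.

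## III. RESULTS: BAND CASE

We now fix $W$ and $m$ and vary the dimension $n\ge\max(m,W)$. Write $\Omega_n$ and $V_n$ for the set and volume of Sec. II A in the space $\mathcal B_n$. Here $c_d=d$ for $d\le W$, and $c_d=n$ for $d>W$. Hence
$$
\gamma=m+\beta\sum_{d=1}^W(m-d)_+=\dim_{\mathbb R}\mathcal B_m=\beta_W+2,
$$
independently of $n$. Put
$$
\omega=\min\{W,(m-W)_+\},\qquad\text{so that}\qquad \mu=(N-m)\omega.
$$
We show that each level outside the cluster contributes a factor $L^\omega$.

### A. Inserting one eigenvalue

The following construction is a finite band version of the commutation method for Jacobi operators [16]. In the tridiagonal case, the Jacobian from spectral data to matrix entries is known [17].

Let $M$ be an $n\times n$ Hermitian matrix, let $\lambda$ be a real number outside its spectrum, and let $y\in\mathbb F^n$. Define
$$
\phi=(M-\lambda)^{-1}y,\qquad K_j=1+\sum_{l\le j}|\phi_l|^2,\qquad \nu_j=\sqrt{K_{j-1}/K_j},
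$$
$$
\psi_j=\frac{\phi_j}{\sqrt{K_{j-1}K_j}}\quad(j\le n),\qquad \psi_{n+1}=K_n^{-1/2}.
$$
Then $\sum_{l>j}|\psi_l|^2=1/K_j$. Consequently $\phi\mapsto\psi$ is a bijection onto the unit vectors with $\psi_{n+1}>0$.

Let $U$ be the $(n+1)\times n$ matrix with
$$
U_{lj}=0\ \ (l<j),\qquad U_{jj}=\nu_j,\qquad U_{lj}=-\psi_l\bar\phi_j\ \ (l>j). \tag{12}
$$
Direct calculation shows that each column is a unit vector orthogonal to $\psi$. Each column is also proportional to $\psi$ on the support of every later column. The columns thus form an orthonormal basis of $\psi^\perp$. The spectrum of
$$
H=\lambda+U(M-\lambda)U^* \tag{13}
$$
is therefore that of $M$ together with $\lambda$.

The triple $(M,\lambda,y)$ can be recovered from $(H,\lambda)$. The pairs that occur are exactly those in which $\lambda$ is a simple eigenvalue of $H$ whose eigenvector has a nonzero last component.

**Lemma 2.** *Let $n\ge W$. Then $H\in\mathcal B_{n+1}$ if and only if $M\in\mathcal B_n$ and $y$ is supported on the last $W$ coordinates. On these spaces,*
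$$
dH=c\,J\,dM\,d\lambda\,dy,\qquad J=\prod_{j=1}^W\big(K_jK_{n+1-j}\big)^{-\beta/2}. \tag{14}
$$

*Proof.* We first find the Jacobian without the band restriction. Put $\chi(\lambda)=\prod_j(E_j(M)-\lambda)$. Relative to the splitting into $\psi^\perp$ and $\psi$, the diagonal blocks of the differential of $H$ are $dM$ and $d\lambda$, up to terms in $d\psi$. The off-diagonal block is $(\lambda-M)U^*d\psi$. Thus
$$
dH=c\,|\chi(\lambda)|^\beta\,dM\,d\lambda\,d[\psi],
$$
where $d[\psi]$ is the invariant measure on lines.

The first $n$ components of a uniform unit vector have density proportional to $|\psi_{n+1}|^{\beta-2}=K_n^{1-\beta/2}$. The map $\phi\mapsto(\psi_1,\dots,\psi_n)$ is triangular. Its $j$-th diagonal block has determinant $(K_{j-1}K_j)^{-\beta/2}K_{j-1}/K_j$. Multiplying these factors gives $d[\psi]=c\prod_{j=1}^nK_j^{-\beta}\,d\phi$. Since $dy=|\chi(\lambda)|^\beta d\phi$, we obtain
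$$
dH=c\prod_{j=1}^nK_j^{-\beta}\,dM\,d\lambda\,dy. \tag{15}
$$

To impose the band restriction, put $Y=U(M-\lambda)$. Introduce the abbreviations $M_{n+1,j}=-\bar y_j$, $\phi_{n+1}=1$ and $\nu_{n+1}=\sqrt{K_n}$. Using $\phi^*(M-\lambda)=y^*$ and $\nu_l+\psi_l\bar\phi_l=1/\nu_l$ for $l\le n$, we find for $j<l\le n+1$ that
$$
Y_{lj}=\frac{M_{lj}}{\nu_l}+\psi_l\sum_{a=l+1}^{n+1}\bar\phi_aM_{aj},\qquad
H_{lj}=\nu_jY_{lj}+\sum_{b<j}Y_{lb}\bar U_{jb}.
$$
So $H_{lj}$ equals $(\nu_j/\nu_l)M_{lj}$ plus terms linear in the $M_{ab}$ with $a-b>l-j$.

Let $\xi=(M_{lj})_{l-j>W}$ and $\eta=(H_{lj})_{l-j>W}$, with $l\le n+1$ in both. We have shown that $\eta=\Gamma(\phi)\xi$, where $\Gamma$ is real-linear, triangular and invertible. Hence $\eta=0$ if and only if $\xi=0$, which is the first assertion.

At $\xi=0$ we have $d\eta=\Gamma\,d\xi$. The restricted Jacobian is therefore the Jacobian (15) divided by $\det\Gamma$. The products telescope:
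$$
(\det\Gamma)^{-1}=\prod_{l-j>W}(\nu_l/\nu_j)^\beta=\prod_{j=1}^{n-W}(K_jK_{j+W})^{\beta/2}.
$$
This gives Eq. (14). ∎

For almost every $H\in\mathcal B_{n+1}$, any eigenvalue can serve as $\lambda$. Indeed, it suffices that the spectral measure of the last basis vector has $n+1$ atoms. This is the nonvanishing of a Hankel determinant of its moments. That determinant is a polynomial in $H$, and it is nonzero for a real tridiagonal matrix with nonzero off-diagonal entries.

Let $A$ and $B$ be the spans of the first $W$ and the last $W$ basis vectors of $\mathbb F^n$. Let $G=(M-\lambda)^{-1}$, with subscripts denoting its blocks. When $M-\lambda$ is definite, $G_{BB}$ is invertible. We may then replace $y$ by
$$
z=G_{BB}\,y=(\phi_{n-W+1},\dots,\phi_n). \tag{16}
$$

### B. Lower bound

We claim that
$$
F(\epsilon)\ge c\,\epsilon^{\gamma-1}L^\mu. \tag{17}
$$
For $\omega=0$ this is Eq. (11), so assume $m>W$. Fix $N-m$ signs, exactly $i+k-1$ of which are negative. We construct sets $\mathcal T_n\subset\mathcal B_n$, for $m\le n\le N$, of volume at least $c\epsilon^{\gamma-1}L^{(n-m)\omega}$. Every $M\in\mathcal T_n$ will have the following properties.

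1. It has $m$ eigenvalues in a subinterval of $[-1,1]$ of length $\epsilon$.
2. For $1\le s\le n-m$, it has one eigenvalue with the $s$-th sign and with modulus in $[2s,2s+1]$.
3. The block coupling its last $\omega$ coordinates to the others has norm at most $C\epsilon^\alpha$, where $\alpha=2^{m-n}$.

Let $\mathcal T_m$ consist of the matrices $x+M'$ with $|x|\le1/2$, $M'\in\mathcal B_m$ and $\|M'\|\le\epsilon/2$. Its volume is at least $c\epsilon^{\gamma-1}$.

Given $M\in\mathcal T_n$, put $s=n+1-m$. Take $\lambda$ with the $s$-th sign and $2s\le|\lambda|\le2s+1$. Then $M-\lambda$ and all its principal submatrices are definite, with inverses of norm at most one. In particular $dy\ge dz$.

Let the first $W-\omega$ components of $z$ have modulus at most one. Let the remaining components $\zeta_1,\dots,\zeta_\omega$ satisfy
$$
\epsilon^{-\alpha/2}\le|\zeta_1|\le\dots\le|\zeta_\omega|\le\epsilon^{-\alpha}.
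$$
The first $n-W$ components of $(M-\lambda)\phi$ vanish. In these equations the contribution of $z$ is bounded, by property 3. Solving them shows that $\phi_1,\dots,\phi_{n-W}$ are bounded. With $h=n-\omega$, which is at least $W$, we obtain
$$
K_j\le C\quad(j\le h),\qquad |\zeta_j|^2\le K_{h+j}\le C|\zeta_j|^2\quad(1\le j\le\omega).
$$
Therefore $J\ge c\prod_j|\zeta_j|^{-\beta}$, and its integral over the chosen $z$ is at least $cL^\omega$.

Let $\mathcal T_{n+1}$ be the set of matrices (13) obtained in this way. The parametrization is injective, since $\lambda$ is the eigenvalue of largest modulus. Lemma 2 gives the required volume, and properties 1 and 2 are immediate.

For property 3, split the rows of $U$ into groups of sizes $(h+1,\omega)$ and its columns into groups of sizes $(h,\omega)$. The only nonzero entry of the upper right block is $\nu_{h+1}\le C\epsilon^{\alpha/2}$. The entries of the lower left block have modulus $|\psi_l||\phi_j|\le CK_{h+1}^{-1/2}\le C\epsilon^{\alpha/2}$. Thus $U$ and $M$ are block diagonal up to $O(\epsilon^{\alpha/2})$, and so is $H$. This completes the induction.

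On the bounded set $\mathcal T_N$, the cluster is $E_{i+k},\dots,E_{i+2k}$, and $E_{i+k}-E_i\ge1$. Hence $r_i^{(k)}\le\epsilon$ there, which proves Eq. (17).

### C. Upper bound

We prove that, for $n\ge\max(m,W)$,
$$
V_{n+1}\le CL^\omega(\log L)^W\,V_n+C\epsilon^\gamma. \tag{18}
$$
From any $H\in\Omega_{n+1}$, one of the two extreme eigenvalues can be removed so that at least $m$ eigenvalues remain in $[-\epsilon,\epsilon]$. By Lemma 2,
$$
V_{n+1}\le C\int_{\Omega_n}dM\int Z(M,\lambda)\,d\lambda,\qquad Z=\int_{\mathbb F^W}J\,dy. \tag{19}
$$
Here $\lambda$ ranges over the points of $[-1,1]$ at which $M-\lambda$ is definite. The eigenvalues of $G_{BB}$ then have modulus at least $1/2$, so $dy\le C\,dz$ and
$$
Z\le C\int_{\mathbb F^W}K_W^{-\beta/2}\prod_{j=1}^W(1+|z_j|^2)^{-\beta/2}\,dz. \tag{20}
$$

We use the following estimate, valid for $p\ge1$ and $0<\delta\le1$, uniformly in $z_0\in\mathbb F^p$:
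$$
\int_{\mathbb F^p}\big(1+\delta^2|z-z_0|^2\big)^{-\beta/4}\prod_{j=1}^p(1+|z_j|^2)^{-\beta/2}\,dz\le C\log^p(2/\delta). \tag{21}
$$
To prove it, bound the first factor by $\prod_j(1+\delta^2|z_j-z_{0j}|^2)^{-\beta/(4p)}$. By the rearrangement inequality, each one-variable integral is largest at $z_{0j}=0$. Polar coordinates then bound it by $C\log(2/\delta)$.

For a band matrix $X_W$ is triangular, so $D_W(M)=\prod_{j\le n-W}|M_{j,j+W}|$. For $j\le n-W$, row $j$ of $(M-\lambda)\phi=y$ gives
$$
|M_{j,j+W}|\,|\phi_{j+W}|\le2\Big(\sum_{l<j+W}|\phi_l|^2\Big)^{1/2}.
$$
Iterating this inequality, we find
$$
K_W\ge1+\big(3^{-n}D_W\big)^2|z|^2. \tag{22}
$$
Eqs. (20) and (21) now yield
$$
Z\le C\log^W(2/D_W). \tag{23}
$$

Put $\kappa=L^{-q-W}$, with $q$ as in Lemma 1 for $\mathcal B_n$. Call $M\in\Omega_n$ *regular* if $D_W(M)\ge\kappa\,\epsilon^{(m-W)_+}$. By Lemma 1 and Eq. (9), for $0<t\le1$,
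$$
\operatorname{vol}\{M\in\Omega_n:D_W\le t\,\epsilon^{(m-W)_+}\}\le Ct\,\epsilon^\gamma\log^q\frac1{t\epsilon}.
$$
Decompose the irregular matrices into the dyadic ranges $t=2^{-a}\kappa$ and use Eq. (23). Their contribution to Eq. (19) is at most
$$
C\sum_{a\ge0}2^{-a}\kappa\,\epsilon^\gamma(L+a)^{q+W}\le C\epsilon^\gamma.
$$
It remains to show that every regular $M$ satisfies
$$
\int Z(M,\lambda)\,d\lambda\le CL^\omega(\log L)^W. \tag{24}
$$
For regular $M$, Eq. (23) gives $Z\le CL^W$, which settles the case $m\ge2W$. For $m\le W$ it gives $Z\le C(\log L)^W$, which settles that case too.

### D. The intermediate orders $W<m<2W$

Here $\omega=m-W$. Put $p=2W-m=W-\omega$. The first $W$ components of $\phi$ are $Tz$, where $T=G_{AB}G_{BB}^{-1}$, so that $K_W=1+|Tz|^2$. The next lemma shows that this factor cuts off $p$ of the $W$ logarithmic integrals in Eq. (20). We write $\sigma_p$ for the $p$-th largest singular value.

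**Lemma 3.** *If $M$ is regular and $\epsilon$ is small, then $\sigma_p(T)\ge\kappa^C$ for all $\lambda$ in the range of Eq. (19), apart from a set of measure at most $8\kappa$.*

*Proof.* The matrix $X_W$ is the block of $M$ from $A^\perp$ to $B^\perp$. It has $\omega$ singular values not exceeding $\epsilon$, and none exceeding one. By regularity, all the others are at least $\kappa$. Applying this to $X_W$ and to its adjoint gives:

$(*)$ Neither $A^\perp$ nor $B^\perp$ contains a subspace of dimension $\omega+1$ on which $|Mx|<\kappa|x|$ for all $x\neq0$.

In particular, $M$ cannot have $m+1$ eigenvalues in $(-\kappa,\kappa)$. Exactly $m$ lie in $[-\epsilon,\epsilon]$, and the rest have modulus at least $\kappa$. Let $\Pi$ be the spectral projection onto these $m$ levels.

We claim that $|\Pi a|\ge\kappa|a|/4$ for all $a\in A$. Suppose not, and let $P_A$ be the projection onto $A$. Passing to the adjoint, the range of $\Pi$ contains a subspace of dimension $m-W+1$ on which $|P_Av|\le\kappa|v|/4$. The vectors $x=v-P_Av$ lie in $A^\perp$ and satisfy
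$$
|x|\ge\tfrac34|v|,\qquad |Mx|\le(\epsilon+\kappa/4)|v|<\kappa|x|.
$$
This contradicts $(*)$. The same claim holds for $B$.

The spaces $\Pi A$ and $\Pi B$ thus have dimension $W$, inside a space of dimension $m$. They meet in dimension at least $p$. Whenever $\Pi a=\Pi b$ with $a\in A$ and $b\in B$, we have
$$
a^*\Pi b=|\Pi a||\Pi b|\ge\kappa^2|a||b|/16.
$$
Hence $\sigma_p(\Pi_{AB})\ge\kappa^2/16$.

At $\lambda_0=\kappa^4$, the spectral theorem gives $\|\lambda_0G(\lambda_0)+\Pi\|\le2\kappa^3$ for small $\epsilon$. It follows that $\sigma_p(G_{AB}(\lambda_0))\ge1$. Also $|\chi(\lambda_0)|\ge(\kappa^4/2)^n$.

Now view $Q(\lambda)=\chi(\lambda)G_{AB}(\lambda)$ as a real matrix. Its entries are polynomials of degree less than $n$, and $\|\chi G\|\le2^n$ on $[-1,1]$. By the previous paragraph, some minor $g$ of $Q$ of order $\beta p$ satisfies $|g(\lambda_0)|\ge\kappa^C$.

The Remez inequality states that a real polynomial of degree at most $u$ satisfies
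$$
\max_{[-1,1]}|g|\le(8/|E|)^u\sup_E|g|
$$
for every $E\subset[-1,1]$ of positive measure. After increasing $C$, we therefore have $|g|\ge\kappa^C$ outside a set of measure $8\kappa$. The lemma follows from
$$
|g|\le C\sigma_p(Q)\le C\|\chi G_{BB}\|\,\sigma_p(T)\le C\sigma_p(T).\qquad∎
$$

Fix $\lambda$ outside the exceptional set. By the singular value decomposition, $|Tz|\ge\kappa^C|Oz|$ for some $p\times W$ matrix $O$ with orthonormal rows. Such matrices form a compact set, and each has an invertible $p\times p$ submatrix. Thus some set $I$ of $p$ columns of $O$ has least singular value at least $c$. Consequently
$$
K_W\ge1+\kappa^{C}|z_I-z_0|^2, \tag{25}
$$
where $z_0$ depends only on the other $\omega$ components of $z$.

In Eq. (20), write $K_W^{-\beta/2}=K_W^{-\beta/4}K_W^{-\beta/4}$. Bound the first factor using Eq. (25). Bound the second using Eq. (22), keeping only the components outside $I$. Now apply Eq. (21), first to $z_I$ and then to the remaining components. This gives $Z\le C(\log L)^pL^\omega$.

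The exceptional values of $\lambda$ contribute at most $C\kappa L^W\le C$. This proves Eq. (24), and hence Eq. (18), in all cases.

To start the recursion, note that $V_m=c\epsilon^\gamma$ by scaling, when $m\ge W$. When $m<W$ we start at $n=W$, where the matrices are full. Lebesgue measure then has the eigenvalue density $c\prod_{j<l}|E_j-E_l|^\beta$, so
$$
V_W\le C\epsilon^{m+\beta m(m-1)/2}=C\epsilon^\gamma.
$$
Iterating Eq. (18) and using Eqs. (7) and (17), we arrive at
$$
c\,\epsilon^{\gamma-1}L^\mu\le F(\epsilon)\le C\epsilon^{\gamma-1}L^\mu(\log L)^{WN}. \tag{26}
$$
These bounds force $a=\gamma-1$ and $b=\mu$ in Eq. (6). The first line of Eq. (3) follows.

## IV. CASE OF $r\to\infty$

A centred Gaussian law is invariant under $H\mapsto-H$. This map sends $E_j$ to $-E_{N+1-j}$. Thus $r_i^{(k)}$ has the same law as $1/r_{i'}^{(k)}$, where $i'=N+1-2k-i$ is again an admissible index. Displaying the index in the density, we have
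$$
P_i(r)=r^{-2}P_{i'}(1/r). \tag{27}
$$
The results of Secs. II and III hold for every index. Applying them to $i'$ gives the limits at infinity, and completes the proofs of Theorems 1 and 2.

## V. CASE OF UNCORRELATED AND SHORT-RANGE SPECTRA

For diagonal matrices all $\ell_j$ vanish, and Theorem 2 gives the Poisson exponent $k-1$. For $W=1$, Eq. (4) gives $k(\beta+1)-1$. This is also the exponent for semi-Poisson spectra, whose spacings are independent with density proportional to $s^\beta e^{-s}$.

The coincidence extends to every $W$. The short-range plasma, or finite-range Coulomb gas [18,19], retains the factors $|E_l-E_j|^\beta$ only for $0<l-j\le W$. Exactly $\sum_{j=1}^k\min(j,W)$ of these factors lie within a group of $k+1$ consecutive levels. Counting their powers, together with the $k-1$ integrations over the inner levels, gives $\beta_W$.

These gases have been proposed as phenomenological models for band matrices, with an effective range that depends on the matrix dimension [19]. Theorem 1 shows that, for the tail exponents at fixed dimension, the matching range is exactly the half-width $W$. The logarithms in Eq. (3) are an additional feature of the matrices, which this power counting does not predict.

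## VI. SUMMARY AND CONCLUSIONS

We have determined both tails of every spacing ratio (1) for non-periodic Gaussian band matrices of fixed dimension, including the power of the logarithm. Among staircase patterns, the universal exponent of order $k$ holds exactly when the first $k$ off-diagonals are complete.

A form of the Wigner-like surmise survives for bands. The number $\beta_W+2$ counts the real parameters of a $(k+1)\times(k+1)$ band matrix, just as $\beta'+2$ counts those of a full one. Each further level leaves the exponent unchanged and contributes $\omega$ powers of the logarithm.

The Gaussian assumption is needed only for the asymptotic equivalence. Suppose that a density on $\mathcal S$ is bounded below by a positive constant near zero, and bounded above by an integrable function of $\operatorname{tr}H^2$. In polar coordinates, every cone then has probability comparable to its Gaussian probability. The tail laws of both theorems therefore hold for such a density, up to constant factors.

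All limits here are taken at fixed $N$, and the constants $C_0$ and $C_\infty$ have not been evaluated. If instead $N\to\infty$ first at fixed $W$, the standard band ensembles have Poisson local statistics [11]. The crossover between these regimes, and the case of periodic bands, are left open.
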